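\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\prf}{\noindent{\bf Proof: }}
\newcommand{\eprf}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}

\title{A sharp Mrs.\ Gerber-type bound on $\ell_q$ norms of noisy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_\e$ be the noise operator on $\cube$ and let $f$ be a nonnegative function with mean $1$. Samorodnitsky bounded $\ln\|T_\e f\|_q$ by the average of $\ln\|\E(f|S)\|_q$ over a random set $S$ of coordinates, sampled at a suitable rate $\la(q,\e)$. For every rate $0<\la\le1$ and all $1<p\le q\le\infty$, we determine the best dimension-free upper bound on $\frac1n\ln\|T_\e f\|_q$ in terms of $\frac1n\E_S\ln\|\E(f|S)\|_p$. The bound is asymptotically attained by mixing the constant function with the indicator of a product of two Hamming spheres. It contains Samorodnitsky's inequality with its optimal rate, as well as the hypercontractive inequality, and it extends to any channel between finite alphabets.

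As an application, we find in closed form the best constant $c$ in $\ln\|T_\e f\|_2\le c\,\E_S\ln\|\E(f|S)\|_2$ for $\la\ge\log_2(1+(1-2\e)^2)$, provided that $\la\le2/3$ or $\e\ge1/4$.
\end{abstract}

\section{Introduction}

Noise makes a function on the boolean cube flatter, and so does averaging out some of its variables. We ask exactly how well the second effect controls the first, when flatness is measured by $\ell_q$ norms.

Fix $0<\e<1/2$ and put $\rho=1-2\e$. The noise operator sends $f:\cube\to\mathbb R$ to the function $f_\e=T_\e f$ whose value at $x$ is the mean of $f$ after each bit of $x$ is flipped independently with probability $\e$. Norms and expectations on the cube refer to the uniform measure, and $q'$ is the conjugate exponent of $q$. A {\it density} is a nonnegative function with mean $1$. The classical estimate for $f_\e$ is the hypercontractive inequality \cite{Bonami,Gross,Beckner}:
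\begin{equation}\label{hc}
\|f_\e\|_q\le\|f\|_{1+(q-1)\rho^2}.
\end{equation}

For the entropy $\Ent(f)=\E f\ln f$ of a density there is a sharp nonlinear estimate. Let
\[
d(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x),\qquad -1\le x\le1,
\]
and define $\psi$ by $\psi(d(x))=d(\rho x)$. Mrs.\ Gerber's Lemma \cite{WZ} says that $\frac1n\Ent(f_\e)\le\psi(\frac1n\Ent(f))$. Samorodnitsky \cite{Sam16} (see also \cite{PW}) showed that it suffices to know the entropies of random marginals of $f$. Write $S\sim\la$ if $S\subseteq[n]$ contains each coordinate independently with probability $\la$, and let $\E(f|S)$ be the average of $f$ over the coordinates outside $S$. Then, for $\la=\rho^2$,
\begin{equation}\label{mgl}
\frac1n\Ent(f_\e)\le\psi\Big(\frac1{\la n}\E_{S\sim\la}\Ent\big(\E(f|S)\big)\Big).
\end{equation}

Our point of departure is the main theorem of \cite{Sam18}. It states that for every density $f$ and every $q>1$,
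\begin{equation}\label{sam}
\ln\|f_\e\|_q\le\E_{S\sim\la}\ln\|\E(f|S)\|_q ,
\end{equation}
where $\la=\rho^{r(q)}$ for an explicit exponent $r(q)$. Later work lowered the rate $\la$. The value
\begin{equation}\label{lstar}
\la=1+\frac1{q-1}\log_2\big(\e^q+(1-\e)^q\big),
\end{equation}
at which subcubes give equality, was obtained for integer $q\ge2$ in \cite{Sam20}. Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO} obtained it for real $q\ge2$ and also treated general product measures. Vandenbroucque, Esposito and Gastpar \cite[Theorem 10]{VEG} proved the analogue of (\ref{sam}) for every $q>1$ and every finite channel, with $\la$ the smallest rate that works for $n=1$.

These inequalities are linear. Sharp nonlinear bounds on $\|f_\e\|_q$ are known in terms of the norms of $f$ itself, which corresponds to $\la=1$. See Yu \cite{Yu}, and the related results in \cite{PS,KS,LS}. In this paper we find the sharp bound at every rate $\la$, which gives an $\ell_q$ counterpart of (\ref{mgl}). We also allow a smaller norm on the right-hand side.

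Fix $1<p\le q\le\infty$ and $0<\la\le1$. Let $\phi_s(t)=\frac1s\ln\frac{(1+t)^s+(1-t)^s}2$, with $\phi_\infty(t)=\ln(1+|t|)$. For $0\le x\le1$ set
\begin{align}
\alpha(x)&=\max_{-1\le t\le1}\Big\{\frac{1+x}2\ln(1+\rho t)+\frac{1-x}2\ln(1-\rho t)-\phi_{q'}(t)\Big\},\label{alpha}\\
\beta(x)&=d(x)-\min\Big\{\frac\la p\,d(u)+(1-\la)\,d(v)~:~u,v\in[-1,1],~\la u+(1-\la)v=x\Big\}.\label{beta}
\end{align}
If $f$ is the normalized indicator of a Hamming sphere of radius $(\frac{1-x}2+o(1))n$, these are the limits of $\frac1n\ln\|f_\e\|_q$ and of $\frac1n\E_{S\sim\la}\ln\|\E(f|S)\|_p$ (Lemma~\ref{lem:types}). Finally, let
\begin{equation}\label{Psi}
\Gamma(c)=\max_x\big\{\alpha(x)-c\,\beta(x)\big\},\qquad
\Psi(y)=\min_{0\le c\le1}\big\{cy+\Gamma(c)\big\}.
\end{equation}
Thus $\Psi$ is the least concave function with slopes in $[0,1]$ whose graph lies above the curve $(\beta(x),\alpha(x))$.

\begin{theorem}\label{thm:main}
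Let $0<\e<1/2$, $0<\la\le1$ and $1<p\le q\le\infty$. For every $n\ge1$ and every density $f$ on $\cube$,
\begin{equation}\label{main}
\frac1n\ln\|f_\e\|_q~\le~\Psi\Big(\frac1n\E_{S\sim\la}\ln\|\E(f|S)\|_p\Big).
\end{equation}
The function $\Psi$ is optimal: for every $y>0$,
\begin{equation}\label{sharp}
\lim_{n\to\infty}\frac1n\max\Big\{\ln\|f_\e\|_q~:~f\text{ a density},~\E_{S\sim\la}\ln\|\E(f|S)\|_p\le ny\Big\}=\Psi(y).
\end{equation}
The limit is achieved by convex combinations of the constant $1$ and the normalized indicator of a product of two Hamming spheres.
\end{theorem}

The linear inequalities correspond to the single value $c=1$ in (\ref{Psi}).

\begin{lemma}\label{lem:c=1}
We have $\Gamma(1)=\max_{0\le t\le1}\{\phi_q(\rho t)-\la\phi_p(t)\}$.
\end{lemma}

Hence $\Psi(y)\le y$ whenever the two-point inequality $\phi_q(\rho t)\le\la\phi_p(t)$ holds on $[0,1]$. With $p=q$, this shows that (\ref{main}) implies (\ref{sam}) at every rate at which (\ref{sam}) is true. With $\la=1$ and $p=1+(q-1)\rho^2$, it reduces (\ref{hc}) to its two-point case.

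\begin{remark}
In \cite{Sam20}, inequality (\ref{sam}) is deduced from the case $n=1$ by induction and H\"older's inequality. For $c<1$ the one-dimensional constants are in general not the correct ones (see the comments after Corollary~\ref{cor:two}), so we argue differently. We write both norms as maxima of entropy expressions. This lets us couple $S$ with a random point of the cube, as long as the law of $S$ is preserved. We build the coupling one coordinate at a time and compare the two expressions by the telescoping identity of Csisz\'ar, K\"orner and Marton \cite{CK}. Entropic duality and coordinatewise couplings are established tools for Brascamp--Lieb inequalities \cite{LCCV,Yu}. The additional steps here are to let the coupling depend on the later coordinates of the noisy point, and to use the convexity of $\alpha$ to pass from $c=1$ to $c<1$.
\end{remark}

\begin{remark}
The assumption $p\le q$ cannot simply be dropped. Take $q=2$, $p=\infty$ and $\la=\rho^2/(2\ln2)$. Then $\phi_2(\rho t)\le\rho^2t^2/2\le\la\ln(1+t)$ on $[0,1]$. The upper bound on $\Gamma(1)$ in Lemma~\ref{lem:c=1} does not use $p\le q$, so $\Psi(y)\le y$. But $f(x)=1+(-1)^{x_1+\dots+x_n}$ has $\ln\|f_\e\|_2=\frac12\ln(1+\rho^{2n})$, and for large $n$ this exceeds $\E_{S\sim\la}\ln\|\E(f|S)\|_\infty=\la^n\ln2$.
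\end{remark}

\subsection{Applications}

In both applications $q=2$. We write $\theta=\rho^2=(1-2\e)^2$, so that the rate (\ref{lstar}) is $\log_2(1+\theta)$.

\subsubsection{The best constant for the second norm}

Above this rate, (\ref{sam}) holds with a factor smaller than $1$ on the right. We compute the best factor on a large range of parameters.

\begin{corollary}\label{cor:two}
Let $\log_2(1+\theta)\le\la\le1$, and assume that $\la\le2/3$ or $\e\ge1/4$. Then every density $f$ on $\cube$ satisfies
\begin{equation}\label{two}
\ln\|f_\e\|_2\le c\E_{S\sim\la}\ln\|\E(f|S)\|_2,\qquad
c=\frac1\la\max\Big\{\log_2(1+\theta),~\frac{(1+\la)\theta}{1+\theta}\Big\}.
\end{equation}
No smaller constant works for all $n$.
\end{corollary}

The first term in the maximum comes from subcubes, and by (\ref{sam}) and (\ref{lstar}) it gives the best constant for $n=1$. The second comes from spheres of radius close to $n/2$.

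The intermediate rates carry information that neither endpoint does. For example, let $\e=1/4$. Let $f$ be the normalized indicator of the product of a sphere of radius $\lfloor\frac{1-x}2n\rfloor$ in $\cube$ and a point in $\{0,1\}^{\lfloor x^2n\rfloor}$. Divide all quantities by $x^2n/2$, let $n\to\infty$, and then let $x\to0$. By Lemma~\ref{lem:types} and (\ref{ends}) below, $\ln\|f_\e\|_2$ becomes $\frac15+\ln\frac54\approx0.423$, and $\E_{S\sim\la}\ln\|\E(f|S)\|_2$ becomes $\frac\la{1+\la}+\la\ln2$. The resulting upper bounds are as follows.
\[
\begin{array}{l|c|c}
\text{inequality}&\la&\text{bound}\\ \hline
\text{(\ref{sam}) at its optimal rate}&\log_2\frac54&0.467\\
\text{the sharp nonlinear bound in terms of }\|f\|_2&1&0.477\\
\text{Corollary~\ref{cor:two}}&5\log_2\frac54-1&0.423
\end{array}
\]
So for small fixed $x$, the new bound on $\|f_\e\|_2$ is smaller than both earlier ones by a factor exponential in $n$.

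Corollary~\ref{cor:two} can also be read as a statement about an arbitrary code $C\subseteq\cube$. Let $f=\frac{2^n}{|C|}1_C$, let $b_k=\sum_{|R|=k}\widehat f(R)^2$ be the dual distance distribution of $C$, and let $X,X'$ be independent uniform codewords. Under the assumptions of the corollary, Parseval's identity turns (\ref{two}) into
\[
\ln\sum_{k=0}^nb_k\theta^k~\le~c\E_{S\sim\la}\ln\Big(2^{|S|}\Pr\{X_S=X'_S\}\Big).
\]
For linear codes the expectation on the right is convex in $\la$ and vanishes at $\la=0$, so this already follows from (\ref{sam}) and (\ref{lstar}). The gain is for nonlinear codes.

\subsubsection{Hypercontractivity with sampling}

By (\ref{hc}), $\|f_\e\|_2\le\|f\|_p$ when $\theta=p-1$. If there is more noise than this, the surplus can be spent on discarding coordinates.

\begin{corollary}\label{cor:hc}
Let $1<p\le2$ and $\theta\le p-1$. The inequality
\[
\ln\|f_\e\|_2\le\E_{S\sim\la}\ln\|\E(f|S)\|_p
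\]
fails for some density if $\la<\theta/(p-1)$. For $\la=\theta/(p-1)$, it holds for all densities if and only if $3\theta\ge p^2+p-3$.
\end{corollary}

For instance, if $p=3/2$ and $1/4\le\theta\le1/2$, the optimal rate is $2\theta$.

\medskip
Section~\ref{sec:main} proves Theorem~\ref{thm:main} in the setting of general finite channels. Lemma~\ref{lem:c=1} and the two corollaries are proved in Section~\ref{sec:rest}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $\mu$ be a strictly positive probability measure on a finite set $\Omega$. Let $K(y|x)$ be a channel from $\Omega$ to a finite set $\Omega'$, and assume that $\mu'=\mu K$ is strictly positive. Densities, norms and conditional expectations now refer to the powers of $\mu$ and $\mu'$. For a density $f$ on $\Omega^n$, let $Tf$ be the density of the output of $K^n$ when the input has law $f\mu^n$. Put
\[
\cA(f)=\ln\|Tf\|_q,\qquad \cB(f)=\E_{S\sim\la}\ln\|\E(f|S)\|_p .
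\]
We use $H$, $I$ and $D$ for entropy, mutual information and relative entropy, all in nats, and $Q_X$ for the law of $X$. Let $(Kg)(x)=\sum_yK(y|x)g(y)$. For a probability measure $\nu$ on $\Omega$ define
\begin{align}
\alpha(\nu)&=\sup_{g:\Omega'\to(0,\infty)}\Big\{\sum_x\nu(x)\ln(Kg)(x)-\ln\|g\|_{q'}\Big\},\label{galpha}\\
\beta(\nu)&=D(\nu\|\mu)-\min_{\la u+(1-\la)v=\nu}\Big\{\frac\la pD(u\|\mu)+(1-\la)D(v\|\mu)\Big\},\label{gbeta}
\end{align}
where $u,v$ are probability measures on $\Omega$. Define $\Gamma$ and $\Psi$ by (\ref{Psi}), with the maximum taken over $\nu$.

\begin{theorem}\label{thm:general}
Let $0<\la\le1$ and $1<p\le q\le\infty$.
\begin{enumerate}
\item For every density $f$ on $\Omega^n$ and every $0\le c\le1$, we have $\cA(f)\le c\,\cB(f)+n\Gamma(c)$.
\item For every $y>0$, we have $\frac1n\max\{\cA(f):\cB(f)\le ny\}\to\Psi(y)$ as $n\to\infty$, the maximum being over densities. The limit is achieved by convex combinations of $1$ and the normalized indicator of a product of two type classes.
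\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is the case where $\mu$ is uniform on $\{0,1\}$ and $K$ is the binary symmetric channel. Indeed, for $\nu=(\frac{1+x}2,\frac{1-x}2)$ and $g$ proportional to $(1+t,1-t)$, formulas (\ref{galpha}) and (\ref{gbeta}) become (\ref{alpha}) and (\ref{beta}). Both are even in $x$, and type classes are Hamming spheres.

We first express all four quantities through entropies. Let $L$ be the erasure channel from $\Omega$ to $\Omega\cup\{*\}$, given by $L(x|x)=\la$ and $L(*|x)=1-\la$, and let $\pi=\mu L$. Let $X$ be a random element of $\Omega^n$. We call $Z$ a {\it $\la$-erasure of $X$} if it is obtained by replacing the coordinates of $X$ outside a random set $S\sim\la$ with $*$. The set $S$ {\it need not be independent of $X$}. For a random element $Y$ of $(\Omega')^n$ with $K^n(Y|X)>0$ almost surely, and for a $\la$-erasure $Z$ of $X$, put
\begin{align*}
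a(X,Y)&=\sum_{i=1}^n\E\Big[\ln K(Y_i|X_i)-\frac1{q'}\ln\mu'(Y_i)\Big]+H(Y|X)-\frac1{q'}H(Y),\\
b(X,Z)&=\sum_{i=1}^n\E\Big[\ln L(Z_i|X_i)-\frac1{p'}\ln\pi(Z_i)\Big]+H(Z|X)-\frac1{p'}H(Z).
\end{align*}
Since $\E\ln L^n(Z|X)=-H(S)$ and $H(Z|X)=H(S|X)$, we can also write
\begin{equation}\label{ab}
a(X,Y)=\frac1{q'}D\big(Q_Y\|(\mu')^n\big)-D\big(Q_{XY}\|Q_X\times K^n\big),\qquad
b(X,Z)=\frac1{p'}\E_SD\big(Q_{X_S|S}\|\mu^S\big)-I(X;S).
\end{equation}

\begin{lemma}\label{lem:one}
The functions $\alpha$ and $\beta$ are nonnegative and continuous, and $\alpha$ is convex. For $n=1$ and $X\sim\nu$,
\[
\alpha(\nu)=\max_Y a(X,Y),\qquad\beta(\nu)=\max_Z b(X,Z),
\]
where the second maximum is over the $\la$-erasures of $X$.
\end{lemma}

\prf
For nonnegativity take $g=1$ and $u=v=\nu$. The function $\alpha$ is a supremum of linear functions, and it is bounded because $Kg\le\max g\le\|g\|_{q'}/\min\mu'$. So it is finite, convex and lower semicontinuous. The minimum in (\ref{gbeta}) has the same three properties, by convexity of $D(\cdot\|\mu)$ and compactness. Such functions on a simplex are continuous \cite[Theorem 10.2]{Rock}.

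The Gibbs variational principle gives
\[
\frac1{q'}D(Q_Y\|\mu')=\sup_{g>0}\big\{\E\ln g(Y)-\ln\|g\|_{q'}\big\},\qquad
\ln(Kg)(x)=\max_R\Big\{\sum_yR(y)\ln g(y)-D\big(R\|K(\cdot|x)\big)\Big\}.
\]
Insert the first identity in (\ref{ab}), and use the second to maximize over the law of $Y$ given $X$. This yields $\sup_Ya(X,Y)=\alpha(\nu)$. The supremum is attained by compactness.

A $\la$-erasure of $X$ is specified by the law $u$ of $X$ given $Z\ne*$ and the law $v$ of $X$ given $Z=*$, subject to $\la u+(1-\la)v=\nu$. By (\ref{ab}),
\[
b(X,Z)=\frac\la{p'}D(u\|\mu)-\big[\la D(u\|\mu)+(1-\la)D(v\|\mu)-D(\nu\|\mu)\big],
\]
and the maximum of this expression is (\ref{gbeta}).
\eprf

\begin{lemma}\label{lem:var}
Let $f$ be a density on $\Omega^n$ and let $P=f\mu^n$. Consider random elements $X$ with $Q_X\ll P$. Then
\begin{equation}\label{varA}
\cA(f)=\max_{(X,Y)}\big\{a(X,Y)-D(Q_X\|P)\big\}.
\end{equation}
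Moreover, for every such $X$ and every $\la$-erasure $Z$ of $X$,
\begin{equation}\label{varB}
\cB(f)\ge b(X,Z)-D(Q_X\|P).
\end{equation}
\end{lemma}

\prf
If $g$ is a density with respect to a probability measure $m$ and $1<s\le\infty$, the Gibbs principle gives
\begin{equation}\label{gibbs}
\ln\|g\|_s=\max_{Q\ll gm}\Big\{\sum_y Q(y)\ln g(y)-\frac1sD(Q\|m)\Big\}=\max_{Q\ll gm}\Big\{\frac1{s'}D(Q\|m)-D(Q\|gm)\Big\}.
\end{equation}
Apply this to $g=Tf$ with $s=q$. By the chain rule,
\[
D(Q_Y\|PK^n)\le D(Q_{XY}\|P\times K^n)=D(Q_X\|P)+D(Q_{XY}\|Q_X\times K^n).
\]
Equality holds if the law of $X$ given $Y$ is the same as under $P\times K^n$. Together with (\ref{ab}), this proves (\ref{varA}).

Next, $\E(f|S)$ is the density of the marginal $P_S$. Fix a value of $S$ of positive probability and use $Q=Q_{X_S|S}$ in (\ref{gibbs}). Passing to marginals decreases relative entropy, so
\[
\ln\|\E(f|S)\|_p\ge\frac1{p'}D\big(Q_{X_S|S}\|\mu^S\big)-D\big(Q_{X|S}\|P\big).
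\]
Average over $S$, and use $\E_SD(Q_{X|S}\|P)=I(X;S)+D(Q_X\|P)$ to obtain (\ref{varB}).
\eprf

The main step is the choice of the erasure.

\begin{proposition}\label{pro:coupling}
Let $p\le q$, and let $(X,Y)$ take values in $\Omega^n\times(\Omega')^n$, with $K^n(Y|X)>0$ almost surely. There are a $\la$-erasure $Z$ of $X$ and random probability measures $\nu_1,\dots,\nu_n$ on $\Omega$ such that
\begin{align}
a(X,Y)-b(X,Z)&\le\sum_{i=1}^n\E\big[\alpha(\nu_i)-\beta(\nu_i)\big],\label{key1}\\
a(X,Y)&\le\sum_{i=1}^n\E\alpha(\nu_i).\label{key2}
\end{align}
\end{proposition}

What matters is that the same measures $\nu_i$ appear in both inequalities. We postpone the proof and deduce the first part of Theorem~\ref{thm:general}. Take a maximizing pair $(X,Y)$ in (\ref{varA}), and let $Z$ be given by the proposition. By (\ref{varB}), for $0\le c\le1$,
\begin{align*}
\cA(f)-c\,\cB(f)&\le c\big[a(X,Y)-b(X,Z)\big]+(1-c)\,a(X,Y)-(1-c)D(Q_X\|P)\\
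&\le\sum_{i=1}^n\E\big[\alpha(\nu_i)-c\,\beta(\nu_i)\big]~\le~n\Gamma(c).
\end{align*}
It remains to prove the proposition and the second part of the theorem.

\subsection{Proof of Proposition~\ref{pro:coupling}}

We define $Z_1,\dots,Z_n$ in this order. Suppose that $Z_{<i}=(Z_1,\dots,Z_{i-1})$ has been defined, jointly with $(X,Y)$. Let
\[
W_i=(Z_{<i},Y_{>i}),
\]
and let $\nu_i$ be the conditional law of $X_i$ given $W_i$. For each value of $W_i$, fix a one-dimensional $\la$-erasure attaining $\beta(\nu_i)$ in Lemma~\ref{lem:one}, and view it as a channel from $\Omega$ to $\Omega\cup\{*\}$. Obtain $Z_i$ by passing $X_i$ through this channel, using fresh randomness.

Then $\Pr\{Z_i\ne*\,|\,W_i\}=\la$. Since $W_i$ contains $Z_{<i}$, the events $\{Z_i\ne*\}$ are independent, and so $Z$ is a $\la$-erasure of $X$. The construction also gives
\begin{equation}\label{markov}
H(Z_i|X,W_i)=H(Z_i|X_i,W_i).
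\end{equation}

For a random variable $W$, let $a(X_i,Y_i|W)$ be the average over $W$ of the one-dimensional functional $a$, evaluated at the conditional law of $(X_i,Y_i)$. This amounts to conditioning both entropies on $W$ and leaving the expectation term unchanged. Define $b(X_i,Z_i|W_i)$ in the same way. By Lemma~\ref{lem:one} and the choice of $Z_i$,
\begin{equation}\label{local}
a(X_i,Y_i|W_i)\le\E\alpha(\nu_i),\qquad b(X_i,Z_i|W_i)=\E\beta(\nu_i).
\end{equation}

For any random variable $V$, the chain rule gives
\[
H(Z_{<i},Y_{\ge i}|V)-H(Z_{\le i},Y_{>i}|V)=H(Y_i|W_i,V)-H(Z_i|W_i,V).
\]
The left-hand sides sum to $H(Y|V)-H(Z|V)$. Taking $V$ constant, we get
\begin{equation}\label{t1}
H(Y)-H(Z)=\sum_i\big[H(Y_i|W_i)-H(Z_i|W_i)\big].
\end{equation}
Taking $V=X$, and using (\ref{markov}) and $H(Y_i|X,W_i)\le H(Y_i|X_i,W_i)$, we get
\begin{equation}\label{t2}
H(Y|X)-H(Z|X)\le\sum_i\big[H(Y_i|X_i,W_i)-H(Z_i|X_i,W_i)\big].
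\end{equation}
We also have
\begin{equation}\label{t3}
H(Y)=\sum_iH(Y_i|Y_{>i})\ge\sum_iH(Y_i|W_i).
\end{equation}
The entropy terms of $a(X,Y)-b(X,Z)$ add up to
\[
\big[H(Y|X)-H(Z|X)\big]-\frac1{p'}\big[H(Y)-H(Z)\big]-\Big(\frac1{q'}-\frac1{p'}\Big)H(Y),
\]
and $1/q'\ge1/p'$ because $p\le q$. The remaining terms are already sums over the coordinates. Therefore (\ref{t1})--(\ref{t3}) give
\[
a(X,Y)-b(X,Z)\le\sum_i\big[a(X_i,Y_i|W_i)-b(X_i,Z_i|W_i)\big],
\]
and (\ref{key1}) follows from (\ref{local}).

For (\ref{key2}) we condition on $Y_{>i}$ alone. Let $\bar\nu_i$ be the law of $X_i$ given $Y_{>i}$. We have $H(Y)=\sum_iH(Y_i|Y_{>i})$ and $H(Y|X)\le\sum_iH(Y_i|X_i,Y_{>i})$. Hence
\[
a(X,Y)\le\sum_ia(X_i,Y_i|Y_{>i})\le\sum_i\E\alpha(\bar\nu_i).
\]
Since $W_i$ contains $Y_{>i}$, we have $\bar\nu_i=\E(\nu_i|Y_{>i})$. The convexity of $\alpha$ now gives $\E\alpha(\bar\nu_i)\le\E\alpha(\nu_i)$.
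\eprf

\subsection{Proof of the second part of Theorem~\ref{thm:general}}

The type of a word is its empirical distribution. Let $A_\nu\subseteq\Omega^n$ be the class of words of type $\nu$. We use the standard facts \cite{CK} that there are at most $(n+1)^{|\Omega|}$ types, and that, uniformly over the types,
\begin{equation}\label{typesize}
\ln|A_\nu|=nH(\nu)+O(\ln(n+1)),\qquad\ln\mu^n(A_\nu)=-nD(\nu\|\mu)+O(\ln(n+1)).
\end{equation}

\begin{lemma}\label{lem:types}
Let $\nu_n$ be a type of length $n$, with $\nu_n\to\nu$, and let $h_n=1_{A_{\nu_n}}/\mu^n(A_{\nu_n})$. Then $\frac1n\cA(h_n)\to\alpha(\nu)$. For $S\sim\la$, the random variable $\frac1n\ln\|\E(h_n|S)\|_p$ tends to $\beta(\nu)$ in $L^1$.
\end{lemma}

\prf
For $g>0$ on $\Omega'$, H\"older's inequality gives
\[
\|Th_n\|_q\,\|g\|_{q'}^n\ge\langle Th_n,g^{\otimes n}\rangle=\prod_x(Kg)(x)^{n\nu_n(x)}.
\]
Hence $\cA(h_n)\ge n\alpha(\nu_n)$.

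For the converse, take a maximizing pair in (\ref{varA}). Here $P$ is uniform on $A_{\nu_n}$, so $D(Q_X\|P)=\ln|A_{\nu_n}|-H(X)$. Let $J$ be an independent uniform element of $[n]$. Then $X_J\sim\nu_n$, and
\[
H(X)+H(Y|X)-\frac1{q'}H(Y)=H(X|Y)+\frac1qH(Y)\le n\Big[H(X_J|Y_J)+\frac1qH(Y_J)\Big].
\]
It follows that $\cA(h_n)\le n\,[a(X_J,Y_J)+H(\nu_n)]-\ln|A_{\nu_n}|\le n\alpha(\nu_n)+O(\ln(n+1))$. The first claim follows from the continuity of $\alpha$.

Now let $|S|=tn$, and suppose that $x_S$ has type $u$. If $tu+(1-t)v=\nu_n$ for a type $v$ of length $(1-t)n$, then $\E(h_n|S)(x)=\mu^{(1-t)n}(A_v)/\mu^n(A_{\nu_n})$. Otherwise $\E(h_n|S)(x)=0$. By (\ref{typesize}) and the bound on the number of types,
\[
\frac1n\ln\|\E(h_n|S)\|_p=D(\nu_n\|\mu)-\min\Big\{\frac tpD(u\|\mu)+(1-t)D(v\|\mu)\Big\}+o(1),
\]
where the minimum is over such pairs of types, and a term of length zero is omitted.

If $t\to\la$, this minimum tends to the one in (\ref{gbeta}). The lower bound follows by compactness. For the upper bound, let $(u,v)$ be optimal in (\ref{gbeta}). By changing the entries of $n\la u$ by $o(n)$, we obtain an integer vector which lies between $0$ and $n\nu_n$ and has sum $tn$. This vector and its complement in $n\nu_n$ give the required types.

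Finally, $|S|/n\to\la$ in probability, and $0\le\frac1n\ln\|\E(h_n|S)\|_p\le\ln(1/\min\mu)$. This gives convergence in $L^1$.
\eprf

The function $\Psi$ is nondecreasing, so the first part of the theorem shows that $\cB(f)\le ny$ implies $\cA(f)\le n\Psi(y)$. We construct densities that match this bound.

Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the compact set of points $(\beta(\nu),\alpha(\nu))$. By the minimax theorem,
\[
\Psi(y)=\min_{0\le c\le1}\max_{(y_0,z_0)\in\mathcal C}\{z_0+c(y-y_0)\}=\max_{(y_0,z_0)\in\mathcal C}\{z_0-(y_0-y)_+\}.
\]
A maximizer $(y_0,z_0)$ lies on the boundary of $\mathcal C$. It is therefore a convex combination of two points $(\beta(\nu),\alpha(\nu))$, possibly equal, with positive weights. Split $[n]$ into two blocks with sizes asymptotically proportional to the weights, and let $h$ be the tensor product of the corresponding densities from Lemma~\ref{lem:types}. Norms are multiplicative under tensor products. Hence $\frac1n\cA(h)\to z_0$, and $\frac1n\ln\|\E(h|S)\|_p\to y_0$ in $L^1$.

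Put $m=(y_0-y)_+$ and
\[
f=(1-e^{-mn})+e^{-mn}h .
\]
Then $\cA(f)\ge\cA(h)-mn=n\Psi(y)-o(n)$. Also $\|\E(f|S)\|_p\le1+e^{-mn}\|\E(h|S)\|_p$, and so
\[
\cB(f)\le\ln2+\E_{S\sim\la}\big(\ln\|\E(h|S)\|_p-mn\big)_+\le ny+o(n).
\]
To meet the constraint $\cB(f)\le ny$ exactly, use this construction with $y-\delta$ in place of $y$, and let $\delta\to0$ slowly with $n$. Since $\Psi$ is $1$-Lipschitz, this completes the proof.
\eprf

\section{Remaining proofs}\label{sec:rest}

\subsubsection*{Proof of Lemma~\ref{lem:c=1}}

We prove, in the setting of Section~\ref{sec:main}, that
\[
\Gamma(1)=\max_g\big\{\ln\|Tg\|_q-\la\ln\|g\|_p\big\},
\]
where $g$ ranges over the densities on $\Omega$. The inequality $\ge$ is the case $n=1$, $c=1$ of Theorem~\ref{thm:general}.

For the converse, fix $\nu$ and assume first that $p<\infty$ and $\la<1$. Let $(u,v)$ be optimal in (\ref{gbeta}). Both $u$ and $v$ are positive on the support of $\nu$, since otherwise the derivative of the objective in the direction of $(\nu,\nu)$ would be $-\infty$. By Lagrange multipliers, $\frac1p\ln(u/\mu)-\ln(v/\mu)$ is constant on this support. So the density $g=v/\mu$ satisfies $u=g^p\mu/\|g\|_p^p$. It follows that
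\[
\sum_x\nu(x)\ln g(x)=\la\Big(\frac1pD(u\|\mu)+\ln\|g\|_p\Big)+(1-\la)D(v\|\mu),
\]
that is,
\[
\beta(\nu)=D(\nu\|g\mu)+\la\ln\|g\|_p.
\]
For $\la=1$ the same identity holds for the density $g$ proportional to $(\nu/\mu)^{1/p}$.

By (\ref{varA}) and Lemma~\ref{lem:one}, $\alpha(\nu)\le D(\nu\|g\mu)+\ln\|Tg\|_q$. Subtracting, we get $\alpha(\nu)-\beta(\nu)\le\ln\|Tg\|_q-\la\ln\|g\|_p$, as required. The case $p=\infty$ follows by letting $p\to\infty$, because $\beta$ is nondecreasing in $p$ and $\ln\|g\|_p\to\ln\|g\|_\infty$ uniformly over the densities on $\Omega$.
\eprf

\subsubsection*{Proof of Corollary~\ref{cor:two}}

Let $p=q=2$. We will show that $\alpha\le c\beta$ by comparing second derivatives. Throughout, $s=x^2$.

The maximum in (\ref{alpha}) is attained at the point $t\in[0,\rho]$ with $x=\frac{(1+\theta)t}{\rho(1+t^2)}$, and $\alpha'(x)=\artanh(\rho t)$. Put
\[
w=\frac{1-t^2}{1+t^2}=\sqrt{1-\frac{4\theta s}{(1+\theta)^2}}.
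\]
Differentiating once more gives
\begin{equation}\label{M}
\alpha''(x)=\frac{\theta}{(1+\theta)M(s)},\qquad M(s)=\frac{(1-\theta t^2)(1-t^2)}{(1+t^2)^2}=\frac{(1-\theta)w+(1+\theta)w^2}2 .
\end{equation}
The function $M$ is concave in $s$, with $M(0)=1$ and $M(1)=(1-\theta)^2/(1+\theta)$.

The minimum in (\ref{beta}) is attained when $\artanh u=2\artanh v$, that is, when $u=2v/(1+v^2)$. Write $\kappa=1-\la$, $z=v^2$ and $U=(1+\kappa z)^2-\la^2z$. Then $z$ increases from $0$ to $1$ together with $x$, and
\[
x=\frac{v(1+\la+\kappa z)}{1+z},\qquad1-s=\frac{(1-z)U}{(1+z)^2},\qquad
\beta'(x)=\artanh x-\artanh v=\artanh\frac{\la v}{1+\kappa z}.
\]
The derivatives of $\beta'$ and of $x$ with respect to $v$ are $\la(1-\kappa z)/U$ and $\kappa+2\la(1-z)/(1+z)^2$. Using the identity
\[
\kappa(1+z)^2+2\la(1-z)-(1+\la)(1-z)(1-\kappa z)=\kappa z\big(4+\la(1-z)\big),
\]
we obtain, for $0\le x<1$,
\begin{equation}\label{tau}
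\beta''(x)=\frac{\la}{(1+\la)(1-s+\tau s)},\qquad
\tau=\tau(\la,z)=\frac{\kappa\,U\,\big(4+\la(1-z)\big)}{(1+\la)(1-\kappa z)(1+\la+\kappa z)^2}.
\end{equation}
Both $\alpha$ and $\beta$ vanish at $0$ together with their first derivatives, and
\begin{equation}\label{ends}
\alpha''(0)=\frac\theta{1+\theta},\qquad\beta''(0)=\frac\la{1+\la},\qquad\alpha(1)=\frac12\ln(1+\theta),\qquad\beta(1)=\frac\la2\ln2 .
\end{equation}
So the constant in (\ref{two}) is $c=\max\{c_0,c_1\}$, where $c_0=\alpha''(0)/\beta''(0)$ and $c_1=\alpha(1)/\beta(1)$. By Lemma~\ref{lem:types}, a constant that works for all $n$ is at least $\alpha(x)/\beta(x)$ for every $x>0$. Hence it is at least $c$.

For the inequality itself we need two properties of $\tau$ on $0\le z\le 1$.

\medskip\noindent
{\it (i) If $\la\le2/3$, then $\tau$ is nondecreasing in $z$.} Here $1/3\le\kappa\le1$. With primes on $U$ denoting derivatives in $z$,
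\[
\frac{\partial\ln\tau}{\partial z}=\frac{U'}U+\Big[\frac\kappa{1-\kappa z}-\frac{2\kappa}{1+\la+\kappa z}-\frac\la{4+\la(1-z)}\Big].
\]
The derivative of the bracket is at least $\kappa^2-\la^2/16>0$. So the bracket is at least its value at $z=0$, which is $-R(\kappa)$, where
\[
R(\kappa)=\frac{\kappa^2}{2-\kappa}+\frac{1-\kappa}{5-\kappa}.
\]
Next, $U=1+(4\kappa-1-\kappa^2)z+\kappa^2z^2$ has positive coefficients. The derivative of $U'/U$ has the sign of $2\kappa^2U-(U')^2$, and this expression is decreasing, since its derivative is $-2\kappa^2U'$. Thus $U'/U$ is smallest at $z=0$ or at $z=1$, where it equals
\[
R_0(\kappa)=4\kappa-1-\kappa^2\qquad\text{and}\qquad R_1(\kappa)=1+\frac\kappa4-\frac1{4\kappa},
\]
respectively. Both are concave in $\kappa$, whereas $R''=8(2-\kappa)^{-3}-8(5-\kappa)^{-3}>0$. It therefore suffices to check $R_0,R_1\ge R$ at the endpoints. The triple $(R_0,R_1,R)$ equals $(\frac29,\frac13,\frac{22}{105})$ at $\kappa=\frac13$ and $(2,1,1)$ at $\kappa=1$. This proves (i).

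\medskip\noindent
{\it (ii) If $\la\ge2/3$, then $\tau\le2/5$.} For fixed $z$, each of the nonnegative factors
\[
\kappa,\qquad U,\qquad\frac{4+\la(1-z)}{1+\la},\qquad\frac1{1-\kappa z},\qquad\frac1{(1+\la+\kappa z)^2}
\]
is nonincreasing in $\la$. Hence, by (i), $\tau(\la,z)\le\tau(\frac23,z)\le\tau(\frac23,1)=\frac25$.

\medskip
Now let $G=c\beta-\alpha$. Then $G(0)=G'(0)=0$ and $G(1)\ge0$. By (\ref{M}) and (\ref{tau}), on $(0,1)$ the sign of $G''$ is the sign of
\begin{equation}\label{sign}
\frac{(c/c_0)M(s)-1}s+1-\tau .
\end{equation}
The numerator of the fraction is concave in $s$ and nonnegative at $s=0$. So the fraction is nonincreasing in $s$.

If $\la\le2/3$, then (\ref{sign}) is nonincreasing in $x$, by (i). So for some $x_0\in[0,1]$, the function $G$ is convex on $[0,x_0]$ and concave on $[x_0,1]$. It is nonnegative on the first interval because $G(0)=G'(0)=0$. It is then nonnegative on the second, since it is nonnegative at both endpoints.

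If $\la\ge2/3$ and $\e\ge1/4$, then $\theta\le1/4$. By (ii), (\ref{sign}) is at least $M(1)-\frac25\ge\frac9{20}-\frac25>0$. So $G$ is convex, and again $G\ge0$.

In both cases $\Gamma(c)=0$. Finally, $c_1\le1$ by assumption, and $c_0\le1$ because $\theta\le\log_2(1+\theta)\le\la$. Thus $\Psi(y)\le cy$, and (\ref{two}) follows from Theorem~\ref{thm:main}.
\eprf

\subsubsection*{Proof of Corollary~\ref{cor:hc}}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:c=1}, the inequality holds for all densities if and only if it holds for $n=1$. With $\gamma=p/(2\la)$, that case reads
\begin{equation}\label{series}
(1+\theta t^2)^\gamma\le\frac{(1+t)^p+(1-t)^p}2=\sum_{k\ge0}\binom p{2k}t^{2k},\qquad0\le t\le1 .
\end{equation}
Put $\xi_k=\binom\gamma k\theta^k$ and $\eta_k=\binom p{2k}$. Since $1<p\le2$, all $\eta_k$ are nonnegative. Comparing the coefficients of $t^2$ shows that (\ref{series}) requires $\la\ge\theta/(p-1)$.

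Let $\la=\theta/(p-1)$. Then $\xi_0=\eta_0=1$ and $\xi_1=\eta_1=\binom p2$. For $k\ge1$,
\[
\xi_{k+1}=\frac{\xi_k}{k+1}\Big(\binom p2-k\theta\Big),\qquad
\eta_{k+1}=\frac{\eta_k}{k+1}\cdot\frac{(2k-p)(2k+1-p)}{2(2k+1)}.
\]
The necessary condition $\xi_2\le\eta_2$ says that $\binom p2-\theta\le(2-p)(3-p)/6$, which is equivalent to $3\theta\ge p^2+p-3$.

Assume this condition, and let $N=\lceil\gamma\rceil$. The last factor in the recursion for $\xi_k$ decreases with $k$, and the last factor in the recursion for $\eta_k$ increases with $k$. Since $\xi_k>0$ for $k\le N$, induction gives $\xi_k\le\eta_k$ for all $k\le N$. We have $\binom\gamma{N+1}\le0$, so Taylor's formula with the Lagrange remainder gives $(1+\theta t^2)^\gamma\le\sum_{k\le N}\xi_kt^{2k}$. This proves (\ref{series}).
\eprf

\end{document}
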